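# Hill's average and Braess-Sarazin multigrid for linear elasticity with a rough Lamé coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Li showed that three Braess-Sarazin schemes for the marker and cell discretization of planar elasticity have smoothing factors independent of the Lamé constants. We keep the shear modulus $\epsilon$ constant and let $\lambda$ vary arbitrarily from cell to cell, with $\lambda+\epsilon$ bounded away from zero but with no upper bound. We ask which $\lambda$ should be used on the coarse grids. Throughout, the Schur complement systems are solved exactly, and the number $m$ of smoothing steps is sufficiently large, independently of the mesh and the contrast.

For periodic boundary conditions, the worst two-grid convergence factor tends to zero as $m\to\infty$ for exactly one cellwise averaging rule: Hill's average of $1/(\lambda+2\epsilon)$. We find the limit for every comparable rule. With Hill's rule, the periodic W-cycle contracts by $O(m^{-1/2})$ and the mass-based periodic V-cycle by $O(m^{-1/2}\log m)$, uniformly in the contrast, the geometry and the number of levels. With harmonic averaging of $\lambda+\epsilon$, the two-grid limit is $3/5$ for $\lambda\ge0$, and the V-cycle can diverge if negative $\lambda$ is allowed. For Dirichlet conditions and $\lambda\ge0$, we prove uniform W-cycle convergence with Hill's rule and a coarse-grid correction weighted by $4/5$.

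## 1 Introduction

Consider the linear elasticity problem
$$-\epsilon\Delta\boldsymbol u-\nabla\big((\lambda(\boldsymbol x)+\epsilon)\nabla\cdot\boldsymbol u\big)=\boldsymbol f\quad\text{in }(0,1)^2,\tag{1}$$
with periodic or homogeneous Dirichlet boundary conditions. The shear modulus $\epsilon>0$ is constant, while $\lambda$ may be moderate in some cells and arbitrarily large in others.

For constant $\lambda$, He and Li [1] combined the marker and cell (MAC) scheme with Jacobi, mass and Vanka versions of Braess-Sarazin relaxation (BSR) [2]. They obtained smoothing factors $3/5$, $1/3$ and $7/25$ for all Lamé constants. Their coarse operators come from rediscretization. When $\lambda$ varies, rediscretization needs a rule that replaces four values of $\lambda$ by one. We study whether robustness survives, and how it depends on this rule.

Multigrid methods that are robust for a large constant $\lambda$ are well established [3, 4, 5]. Domain decomposition theory covers jumps between subdomains [6] and nearly incompressible inclusions surrounded by a compressible layer [7]. Recently, Bhattacharjee [8] characterized robustness with respect to several independent penalty weights on a fixed mesh, without mesh-uniform bounds. Homogenized coarse operators were analyzed for periodically oscillating scalar coefficients in [9, 10]. For rediscretized hierarchies, Wong [11] showed that a V-cycle can diverge while the W-cycle converges uniformly. We know of no earlier level-independent bound for a geometric V-cycle when $\lambda$ has unbounded contrast and is unresolved by the coarse grids.

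Our answer is expressed in terms of $w=\epsilon/(\lambda+2\epsilon)$. Let $w_H$ be the value that a rule assigns to a coarse cell, and let $\bar w$ be the mean of the four fine values. Assume exact BSR, periodic boundary conditions and a fixed positive lower bound on $(\lambda+\epsilon)/\epsilon$. If $w_H/\bar w$ is bounded above and below, then the worst two-grid factor tends to
$$\sup|1-w_H/\bar w|$$
as the number $m$ of smoothing steps grows. The rule $w_H=\bar w$ is the only one with limit zero. For this rule and large fixed $m$, the mass-based V-cycle of [1] converges uniformly over all coefficient fields, with its original damping and its coefficient-independent transfers. For Dirichlet conditions we obtain a weaker result, for a weighted W-cycle and $\lambda\ge 0$.

The mean of $w$ gives Hill's exact effective modulus for composites with uniform shear modulus [12], [13, Chapter 5]. We use the observation behind that formula: $(\lambda+2\epsilon)\nabla\cdot\boldsymbol u$ is regular even when $\nabla\cdot\boldsymbol u$ is not. We also borrow the comparison of non-inherited forms from [14], and the expansion of a V-cycle into two-level defects from [15]. Here these defects involve the oscillation of $w$ at every scale, and we sum them with Carleson's embedding theorem.

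Section 2 describes the method. Section 3 proves smoothing estimates for arbitrary coefficients. Section 4 contains the two-grid, W-cycle and V-cycle theorems, and Section 5 concludes.

## 2 Discretization and relaxation

Level $k=0,\dots,\ell$ has $N_k=2^kN_0$ cells per side, where $N_0\ge4$ is arbitrary. On a given level, $h$ is the meshsize and the subscript $H$ refers to the next coarser level. Normal displacements are located on edges and pressures in cells. We use undivided differences and Euclidean inner products, and write $\|x\|_Q^2=(Qx,x)$.

Let $A$ be the five-point negative vector Laplacian and $B$ the negative divergence. In the periodic case, displacements have mean zero. In the Dirichlet case, ghost values are given by odd reflection. After scaling the pressure, the MAC matrix of (1) is
$$\mathcal L=\begin{pmatrix}A&B^T\\B&-C\end{pmatrix},\qquad C=\operatorname{diag}(c),\qquad c=\frac{\epsilon}{\lambda+\epsilon}=1-2\nu,$$
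where $\nu$ is the Poisson ratio. For constant $\lambda$, this is the matrix of [1] up to scaling. Our only assumption on the coefficient is
$$0<c\le c_*.$$
The choice $c_*=1$ allows all $\lambda\ge0$. We put $w=c/(1+c)$ and $W=\operatorname{diag}(w)$.

### 2.1 Braess-Sarazin relaxation

The relaxation error operator is
$$\mathcal S=I-\omega\mathcal M^{-1}\mathcal L,\qquad \mathcal M=\begin{pmatrix}D&B^T\\B&-C\end{pmatrix}.$$
Write $A=4(a+b)$, where $4a$ and $4b$ are the negative second differences in the two directions. The matrices $a,b$ commute and have spectra in $[0,1]$. We use the same letters for their symbols $\sin^2(\theta_1/2)$ and $\sin^2(\theta_2/2)$. The three schemes of [1] are as follows.

| scheme | $D^{-1}$ | $\omega$ |
|---|---|---|
| J-BSR | $1/4$ | $4/5$ |
| Q-BSR | $Q=(1-2a/3)(1-2b/3)$ | $3/4$ |
| V-BSR | $3Q/8+1/8$ | $24/25$ |

We also allow V-BSR with $\omega=1$. Using $ab\le(a+b)^2/4$, one finds that $D^{-1}A$ is at most $2$, $16/9$ and $4/3$, respectively. Hence, in every case,
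$$I\le D\le9I,\qquad \omega A\le\tfrac85D,\qquad \tfrac34\le\omega\le1.\tag{2}$$

### 2.2 Coarse-grid correction

As in [1], the displacement interpolation $P$ is linear in the normal direction and constant in the tangential direction. The pressure interpolation $P_p$ is piecewise constant. In our scaling it carries a factor $1/2$ and is an isometry. For the analysis we also use $\Pi$, which averages the two fine displacements on each coarse edge. Then
$$BP=P_pB_H,\qquad B_H\Pi=P_p^TB,\qquad \|B^TP_pq\|^2=\tfrac12\|B_H^Tq\|^2,\qquad \|p-P_pP_p^Tp\|\le\|B^Tp\|.\tag{3}$$

**Definition 2.1.** A *rule* is a map $(0,c_*]^4\to(0,c_*]$ that gives $c_H$ from the four values of $c$ in a coarse cell. A bar denotes the mean over these four cells. The *defect* of a rule is
$$\Theta=\sup|1-w_H/\bar w|.$$
A rule is *stable* if $w_H/\bar w$ lies between two positive constants. *Hill's rule* is $w_H=\bar w$. The *harmonic rule* is $c_H=\bar c$, that is, $C_H=P_p^TCP_p$.

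Let $\mathcal P=\operatorname{diag}(P,P_p)$ and $\mathcal P^*=\mathcal L_H^{-1}\mathcal P^T\mathcal L$. With $m$ pre- and $m$ post-smoothing steps, the error operators are
$$E_0=0,\qquad E_k=\mathcal S^m\big(I-\tau\mathcal P(I-E_{k-1}^\gamma)\mathcal P^*\big)\mathcal S^m .$$
Here $\gamma=1$ gives the V-cycle and $\gamma=2$ the W-cycle, and $E_1$ is the two-grid operator. We take $\tau=1$ unless stated otherwise. Both $\mathcal S$ and $E_k$ are self-adjoint for the indefinite form $\mathcal L(y,y')=(\mathcal Ly,y')$.

## 3 Smoothing analysis

This section covers both boundary conditions and any stable rule, so that $c_H$ and $\bar c$ are comparable. Constants denoted by $K$, or hidden in $\lesssim$ and $O(\cdot)$, depend only on $c_*$ and the stability bounds. We put $\eta=m^{-1/2}$ and note that $4^{-m}\le\eta^2$.

**Definition 3.1.** For $y=(u,p)$, let $f(y)=Au+B^Tp$ and $g(y)=Bu-Cp$. With the Schur complement $T=C+BD^{-1}B^T$, set
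$$\|g\|_-=\|g\|_{T^{-1}},\qquad |y|^2=\|u\|_A^2+\|p\|_C^2,\qquad \|y\|_X^2=\|u\|_A^2+\|p\|_T^2+\|g(y)\|_-^2 .$$
Let $Z=\{y:g(y)=0\}$, $A_c=A+B^TC^{-1}B$ and $\Phi(f)=\|f\|_{A_c^{-1}}$.

On $Z$ we have $\mathcal L(y,y)^{1/2}=|y|=\|u\|_{A_c}=\Phi(f(y))$. The operators $\mathcal S$ and $\mathcal P^*$ preserve the condition $g=0$. For variable $c$, the operator $\mathcal P$ does not, so we cannot work on $Z$ alone.

**Lemma 3.1.**

(i) $\|y\|_X\lesssim\sup_{y'}\mathcal L(y,y')/\|y'\|_X\lesssim\|y\|_X$.

(ii) $P_p$ and $P_p^T$ are bounded in $\|\cdot\|_T$ and $\|\cdot\|_-$, and $\mathcal P,\mathcal P^*$ are bounded in $\|\cdot\|_X$. Moreover, $|\mathcal Px|\lesssim|x|$ and $\|g(\mathcal Px)\|_-\lesssim|x|+\|g(x)\|_-$.

(iii) If $y=(u,p)=\mathcal M^{-1}(f,g)$, then $g(y)=g$ and $\|u\|+\|y\|_X\lesssim\|f\|+\|g\|_-$.

*Proof.* We use $\|Bu\|_-\le\|u\|_D$ and $\|Cp\|_-\le\|p\|_C$. The upper bound in (i) follows from
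$$\mathcal L(y,y')=(Au,u')+(Cp,p')+(g(y),p')+(p,g(y')).\tag{4}$$
The test vectors $(u,-p)$, $(0,T^{-1}g(y))$ and $(B^Tp,0)$ have $X$-norms $\lesssim\|y\|_X$. They give the values $|y|^2$, $\|g(y)\|_-^2$ and at least $\frac12\|B^Tp\|^2-4\|u\|_A^2$. This proves (i).

By (3) and $c_H\simeq\bar c\le c_*$, both $P_p$ and $P_p^T$ are bounded in the $T$-norms. By duality, they are bounded in $\|\cdot\|_-$. Further, $\|Pv\|_A\lesssim\|v\|_{A_H}$, and for $x=(v,q)$,
$$g(\mathcal Px)=P_pg(x)+P_pC_Hq-CP_pq.$$
This gives the bounds for $\mathcal P$. The bound for its adjoint $\mathcal P^*$ follows from (i).

Part (iii) follows from $p=T^{-1}(BD^{-1}f-g)$ and $u=D^{-1}(f-B^Tp)$. ∎

**Lemma 3.2.** Let $y\in Z$, $\mathcal S^ny=(u_n,p_n)$ and $\mathcal D=|y|^2-|\mathcal S^my|^2$. Then $\mathcal D\ge0$, and for $0\le n\le m$,
$$\|f(\mathcal S^ny)\|\lesssim4^{-n}\|f(y)\|+\sqrt{\mathcal D/(n+1)}.$$
Also, $\|u_m-u_0\|^2\lesssim m\mathcal D$ and $\|B(u_m-u_0)\|^2\lesssim\mathcal D$.

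*Proof.* Let $D_c=D+B^TC^{-1}B$. Eliminating the pressure gives $u_{n+1}=(I-\omega D_c^{-1}A_c)u_n$. This iteration is self-adjoint for $A_c$ and $D_c$. By (2), $\omega A_c\le\frac85D_c$, which is an operator form of the upper bound in [1, Theorem 3.1]. So its spectrum lies in $[-3/5,1]$.

The increments $\delta_n=u_n-u_{n+1}$ therefore have nonincreasing $D_c$-norms, and
$$\|u_n\|_{A_c}^2-\|u_{n+1}\|_{A_c}^2=\big((\tfrac2\omega D_c-A_c)\delta_n,\delta_n\big)\ge\tfrac25\|\delta_n\|_{D_c}^2 .$$
Thus $\sum_{n<m}\|\delta_n\|^2\lesssim\mathcal D$, and $\|\delta_n\|^2\lesssim\mathcal D/(n+1)$ for $n<m$. The first claim follows from
$$f(\mathcal S^{n+1}y)=(1-\omega)f(\mathcal S^ny)+(D-A)\delta_n.$$
The second follows from the Cauchy-Schwarz inequality. The third follows from $(1-t^m)^2\le4(1-t^{2m})$ on $[-3/5,1]$. ∎

**Lemma 3.3.** There is a constant $K_0\ge1$ such that, with
$$\|y\|_*=|y|+K_0\|g(y)\|_-+\eta\|p\|_T,$$
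every $e=\mathcal S^my$ satisfies
$$|e|\le\|y\|_*,\qquad \|f(e)\|\lesssim\eta\|y\|_*,\qquad \|g(e)\|_-\le4^{-m}\|g(y)\|_-,\qquad \|e\|_X\lesssim\|y\|_*.$$

*Proof.* The second rows of $\mathcal L$ and $\mathcal M$ agree, so $g(\mathcal Sy)=(1-\omega)g(y)$. Put
$$l=(l_u,l_p)=\mathcal M^{-1}(0,g(y)),\qquad z=y-l,\qquad z'=\mathcal Sl-(1-\omega)l=\omega\mathcal M^{-1}((D-A)l_u,0).$$
By Lemma 3.1(iii), $z,z'\in Z$ and $\|l\|_X+\|z'\|_X\lesssim\|g(y)\|_-$. We have
$$e=\mathcal S^mz+(1-\omega)^ml+\sum_{i<m}(1-\omega)^{m-1-i}\mathcal S^iz'.$$
Applying Lemma 3.2 to $z$ and $z'$ gives $|e|\le|y|+K_0\|g(y)\|_-$ and
$$\|f(e)\|\lesssim4^{-m}\|p\|_T+\eta\big(|y|+\|g(y)\|_-\big).$$
Finally, $\|e\|_X\lesssim|e|+\|f(e)\|+\|g(e)\|_-$, because $B^Tp=f-Au$ for any pair $(u,p)$. ∎

Note that $\|y\|_*\lesssim\|y\|_X$, and that $\mathcal P$ is bounded in $\|\cdot\|_*$ by Lemma 3.1(ii). We now reduce convergence to a comparison of fine and coarse energies.

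**Lemma 3.4.** Let $0<\alpha\le1\le\beta$ and $0<\tau\le1$. Suppose that
$$\sqrt\alpha\,\Phi(f)-K\|f\|\le\Phi_H(P^Tf)\le\sqrt\beta\,\Phi(f)+K\|f\|\quad\text{for all }f.\tag{5}$$
Let $E$ be the W-cycle operator, and suppose that those on all coarser levels have $*$-norm at most $\kappa\le1$. Put $\kappa'=\max\{\tau\beta-1,\ 1-\tau\alpha(1-\kappa^2)\}$. Then
$$|\mathcal L(Ey,y')|\le(\kappa'+K\eta)\|y\|_*\|y'\|_*\qquad\text{and}\qquad\|E\|_*\le\kappa'+K\eta.$$

*Proof.* The vector that enters post-smoothing has $*$-norm $\lesssim\|y\|_*$. Lemma 3.3 gives
$$\|Ey\|_X\lesssim\|y\|_*,\qquad\|g(Ey)\|_-\lesssim\eta^2\|y\|_*,\tag{6}$$
and the same holds for $E_H$. We have $\mathcal L(Ey,y')=\mathcal B(\mathcal S^my,\mathcal S^my')$, where
$$\mathcal B(e,e')=\mathcal L(e,e')-\tau\mathcal L_H(x,x')+\tau\mathcal L_H(E_Hx,E_Hx'),\qquad x=\mathcal P^*e,\quad x'=\mathcal P^*e'.$$
For arbitrary $e$, define the quadratic form
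$$R(e)=\eta\|e\|_X^2+\eta^{-1}\big(\|f(e)\|^2+\|g(e)\|_-^2\big).$$
Since $g(x)=P_p^Tg(e)$, (4) and (6) give, up to errors $O(R(e))$,
$$\mathcal L(e,e)=|e|^2,\qquad\mathcal L_H(x,x)=|x|^2,\qquad\mathcal L_H(E_Hx,E_Hx)=|E_Hx|^2,\qquad\|x\|_*^2=|x|^2.$$
By Lemma 3.1(i), $\|\mathcal L^{-1}(0,g)\|_X\lesssim\|g\|_-$. Hence $|e|$ and $|x|$ equal $\Phi(f(e))$ and $\Phi_H(P^Tf(e))$ up to $O(\|g(e)\|_-)$. Then (5) gives
$$\alpha|e|^2-KR(e)\le|x|^2\le\beta|e|^2+KR(e).$$
Together with $0\le|E_Hx|\le\kappa\|x\|_*$, this yields $|\mathcal B(e,e)|\le\kappa'|e|^2+KR(e)$. The right side is a positive quadratic form. By Lemma 3.3, it is at most $(\kappa'+K\eta)\|y\|_*^2$ at $e=\mathcal S^my$. As $\mathcal B$ is symmetric, the first claim follows.

Now take $\|y\|_*=1$ and $y'=z=Ey$. By (4) and (6), $\|z\|_*\le|z|+K\eta$ and
$$|z|^2\le(\kappa'+K\eta)(|z|+K\eta)+K\eta^2.$$
Thus $|z|\le\kappa'+O(\eta)$, which proves the second claim. ∎

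## 4 Multigrid convergence

### 4.1 Two-grid results

Assume periodic boundary conditions. The orthogonal projection onto $\ker B$ commutes with $A$ and $D$, and $AB^T=B^TBB^T$. For $y=(u,p)\in Z$, let $v$ be the projection of $u$, and put $F=Bu+p$. Then $Bu=wF$, so $\sum wF=0$, and
$$f=Av+B^TF,\qquad\|f\|^2=\|Av\|^2+\|B^TF\|^2,\qquad\Phi(f)^2=\|v\|_A^2+\min_{t\in\mathbb R}\|F-t\|_W^2.\tag{7}$$
The minimum is attained at $t=0$. The middle identity is the discrete form of Hill's observation: a small residual makes $F$ smooth, whatever $w$ is.

**Lemma 4.1.** Let $Bv=0$ and $\chi=A_H^{-1}P^TAv-\Pi v$. Then
$$\big|\|\Pi v\|_{A_H}^2-\|v\|_A^2\big|\lesssim\|Av\|^2,\qquad\|\chi\|_{A_H}\lesssim\|Av\|.$$
If $v=s(a,b)\tilde v$ for a fixed polynomial $s$ with $s(0,1)=s(1,0)=0$, then also $\|\chi\|\lesssim\|A\tilde v\|$.

*Proof.* The flux of $v$ through parallel grid lines is the same, so $\Pi v$ has mean zero. By symmetry, it suffices to treat the first component.

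The four harmonics of a coarse frequency arise from $a\mapsto1-a$ and $b\mapsto1-b$. They share the value $\Lambda=a(1-a)+b(1-b)$, and $A_H$ has symbol $16\Lambda$. In orthonormal Fourier bases, $\Pi$ sums the harmonics with weights of modulus $\frac12\sqrt{1-b}$.

At the low harmonic, $\Lambda=t+O(t^2)$ with $t=a+b$. At the other three, $a+b\ge\frac12$. So each group contributes $O(t^2|\hat v_{\rm low}|^2+|\hat v_{\rm high}|^2)$ to the difference of energies. This proves the first estimate.

Next, $P^T=4\Pi(1-a)$, so $A_H\chi=16\,\Pi\,b(b-a)v$. Summing over the four harmonics,
$$|\hat\chi|\le\frac1{2\Lambda}\sum b\sqrt{1-b}\;|b-a|\,|\hat v|.$$
The second estimate follows from $b\sqrt{1-b}\le\sqrt\Lambda$. For the third, we need $b\,|b-a|\,|s|\lesssim\Lambda(a+b)$ on $[0,1]^2$. Here $\Lambda$ is comparable to the distance to the nearest corner. Thus $b\lesssim\Lambda$ near $(0,0)$ and $(1,0)$, $|b-a|\lesssim\Lambda$ near $(1,1)$, and $|s|\lesssim\Lambda$ near $(0,1)$. ∎

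**Lemma 4.2.** In the periodic case, (5) holds whenever $\alpha\le w_H/\bar w\le\beta$ and $\alpha\le1\le\beta$.

*Proof.* By (3) and (7),
$$P^Tf=A_H\Pi v+B_H^TP_p^TF+A_H\chi,\qquad B_H\Pi v=0.\tag{8}$$
We have $\Phi_H(A_H\chi)\le\|\chi\|_{A_H}\lesssim\|f\|$. The value of $\Phi_H^2$ on the sum of the other two terms is
$$\|\Pi v\|_{A_H}^2+\min_t\|P_p^TF-t\|_{W_H}^2.$$
This lies between $\alpha$ and $\beta$ times $\|\Pi v\|_{A_H}^2+\min_t\|P_pP_p^TF-t\|_W^2$. By Lemma 4.1, (3) and (7), the square root of the last expression is $\Phi(f)+O(\|f\|)$. ∎

The matching lower bound holds for any number of levels.

**Theorem 4.1.** Consider the periodic problem with any of the relaxation schemes and any rule. Fix $\ell\ge1$ and a pattern of $2^\ell\times2^\ell$ coefficient values, repeated over the finest grid. Let $\langle w\rangle$ be the mean of $w$ on that grid, and let $w_0$ be the resulting constant on level $0$. Then the spectral radius of the V-cycle satisfies
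$$\liminf_{m\to\infty}\ \liminf_{N_0\to\infty}\ \rho(E_\ell)\ge\big|1-w_0/\langle w\rangle\big|.$$

*Proof.* Constants may depend on the pattern, the rule and $\ell$. Only finitely many ratios $w_H/\bar w$ occur, so Section 3 applies. We work with complex vectors and take $N_0\ge m^{3/2}$.

Let $N=N_\ell$, $F_\ell=N^{-1}e^{2\pi ix_1}$ and $F_{k-1}=P_p^TF_k$. Define $y_k=(u_k,p_k)\in Z$ by
$$u_k=B^T(BB^T)^{-1}(w_kF_k),\qquad p_k=(1-w_k)F_k.$$
This is possible because $w_kF_k$ has mean zero. We have $f(y_k)=B^TF_k$, so $\mathcal P^*y_k=y_{k-1}$, $\|f(y_k)\|\lesssim1/N_0$ and $\|y_k\|_X\simeq1$. By Lemmas 3.1(iii) and 3.3,
$$\|\mathcal S^my_k-y_k\|_X\lesssim m/N_0\le\eta.$$

The frequencies of $(w_k-\langle w_k\rangle)F_k$ are bounded away from zero, so they contribute $O(1)$ to $u_k$ in the Euclidean norm. On every level, the remaining part of $u_k$ is
$$\langle w_k\rangle\,\frac{i\,e^{2\pi ix_1}}{2N\sin(\pi/N)}\,(1,0)^T .$$
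It follows that $x=\mathcal Py_{k-1}-(\langle w_{k-1}\rangle/\langle w_k\rangle)y_k$ has Euclidean norm $O(1)$. Lemma 3.3 gives
$$|\mathcal L(\mathcal S^mx,y')|=|(x,\mathcal L\mathcal S^my')|\lesssim\eta\|y'\|_X,$$
and hence $\|\mathcal S^mx\|_X\lesssim\eta$. Induction on $k$ now yields
$$\|E_ky_k-\mu_ky_k\|_X\lesssim\eta,\qquad\mu_k=1-w_0/\langle w_k\rangle.$$

Consider the grid functions that equal $e^{2\pi ix_1}$ times a function with the period of the pattern. They form an $E_\ell$-invariant space of dimension $n=3\cdot4^\ell$, which contains $y_\ell$. On this space, with the $X$-norm, $E_\ell-\mu_\ell$ is bounded and has a singular value $O(\eta)$. Its determinant is therefore $O(\eta)$. So $E_\ell$ has an eigenvalue within $O(\eta^{1/n})$ of $\mu_\ell$. ∎

**Theorem 4.2.** Consider the periodic problem with any of the relaxation schemes. Let $\rho_m$ be the supremum of the two-grid factor $\rho(E_1)$ over all meshsizes and all fields $0<c\le c_*$. For every stable rule,
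$$\rho_m\le\Theta+K/\sqrt m\qquad\text{and}\qquad\lim_{m\to\infty}\rho_m=\Theta.$$
Among all rules, stable or not, $\rho_m\to0$ holds exactly for Hill's rule.

*Proof.* Lemma 4.2 and Lemma 3.4 with $\kappa=0$ give the upper bound. Theorem 4.1 with $\ell=1$ gives $\liminf\rho_m\ge\Theta$ for every rule. ∎

Arithmetic averaging of $\lambda$ has $\Theta\ge1$: if one of the four values tends to infinity, then $w_H/\bar w\to0$. The harmonic rule does better, but its defect accumulates over the levels.

**Corollary 4.1.** For the periodic problem with the harmonic rule,
$$\lim_{m\to\infty}\rho_m=\frac{3c_*}{4+c_*},$$
which equals $3/5$ when $c_*=1$. If $c_*>1$, there are a depth $\ell$ and a pattern such that, for every large $m$, the V-cycle diverges for all sufficiently large $N_0$.

*Proof.* Let $c'$ be the largest of the four values. Then $\bar w\ge\bar c/(1+c')$ and $\bar c\ge c'/4$. Together with Jensen's inequality, this gives
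$$1\le\frac{w_H}{\bar w}\le\frac{1+c'}{1+c'/4}\le\frac{1+c_*}{1+c_*/4}.$$
Take a pattern with $c=c_*$ in one cell and $c\to0$ in the others. Then $w_0/\langle w\rangle\to(1+c_*)/(1+4^{-\ell}c_*)$. The case $\ell=1$ identifies $\Theta$. For $c_*>1$ and large $\ell$, the ratio exceeds $2$, and Theorem 4.1 applies. ∎

### 4.2 W-cycle results

The decomposition (7) is not available for Dirichlet conditions. We replace it by explicit energy bounds.

**Lemma 4.3.** For Dirichlet conditions, $c_*=1$ and Hill's rule, (5) holds with $\alpha=24/37$ and $\beta=12/5$.

*Proof.* *Lower bound.* Odd reflection reduces estimates for $A$ and $\Pi$ to the periodic case. Put $r=a(1-a)$ and $t=b(1-b)$. The Cauchy-Schwarz inequality over the four harmonics bounds $\|\Pi u\|_{A_H}^2/\|u\|_A^2$ by the supremum of
$$\Lambda\sum\frac{1-b}{a+b}=(r+t)\left[\frac{(1-b)(1+2b)}{r+b(1+b)}+\frac{b(3-2b)}{r+(1-b)(2-b)}\right].$$
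This is nondecreasing in $r$. At $r=1/4$ it equals $1+4t(1-4t)/(3+4t)\le13/12$.

Let $d=Bu$. Hill's rule and the Cauchy-Schwarz inequality give $\|P_p^Td\|_{W_H^{-1}}\le\|d\|_{W^{-1}}$. Also, $W^{-1}=I+C^{-1}$ and $\|d\|^2\le\min\{\|u\|_A^2,\|d\|_{C^{-1}}^2\}$. Therefore
$$\|\Pi u\|_{A_{c,H}}^2\le\tfrac{13}{12}\|u\|_A^2+\|d\|_{C^{-1}}^2+\big(\tfrac{11}{24}+\tfrac{13}{24}\big)\|d\|^2\le\tfrac{37}{24}\|u\|_{A_c}^2.$$
After reflection, $I-P\Pi$ is local and annihilates constants, so $\|u-P\Pi u\|\lesssim\|u\|_A$. The lower bound now follows from $(f,u)=(P^Tf,\Pi u)+(f,u-P\Pi u)$.

*Upper bound.* Let $Gu=\partial_1u_2-\partial_2u_1$ be the discrete curl at the nodes, with boundary nodes given weight $1/2$ in all norms. Summation by parts gives $(\partial_1u_1,\partial_2u_2)=(\partial_2u_1,\partial_1u_2)$. Consequently,
$$\|u\|_{A_c}^2=\|Gu\|^2+\|Bu\|_{W^{-1}}^2,\qquad\|\partial_2u_1\|^2+\|\partial_1u_2\|^2\le\|Gu\|^2+\tfrac12\|Bu\|^2.\tag{9}$$
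Given a coarse displacement $v$, set
$$d_H=B_Hv,\qquad d=wP_p(d_H/\bar w),\qquad\delta=d-P_pd_H,\qquad U=\|d_H\|_{W_H^{-1}}^2=\|d\|_{W^{-1}}^2.$$
We claim that $\frac12\|d_H\|^2+\frac52\|\delta\|^2\le U$. On one coarse cell, after removing a common factor, this reads
$$\tfrac52\sum w_i^2-\tfrac12\Big(\sum w_i\Big)^2\le\sum w_i,$$
which holds because $0<w_i\le\frac12$.

The function $\delta$ has mean zero on each coarse cell. Let $z$ be the least-norm solution of $Bz=\delta$ supported on the edges interior to coarse cells. The Laplacian of a four-cycle has eigenvalues $0,2,2,4$, so $\|z\|^2\le\frac12\|\delta\|^2$. Since $z$ is a gradient within each coarse cell, $Gz$ is supported at the midpoints of coarse edges. Each entry of $z$ affects one such midpoint, so $\|Gz\|^2\le2\|z\|^2\le\|\delta\|^2$.

The function $GPv$ equals $G_Hv$ at coarse nodes and vanishes at coarse cell centers. At the midpoint of a coarse edge, it is the average of $-\partial_2v_1$ or of $\partial_1v_2$ over the two endpoints. By (9), its midpoint values have a norm $X$ with $X^2\le\|G_Hv\|^2+\frac12\|d_H\|^2$. Using $(X+\|\delta\|)^2\le\frac75(X^2+\frac52\|\delta\|^2)$, we obtain
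$$\|Pv+z\|_{A_c}^2\le\|G_Hv\|^2+(X+\|\delta\|)^2+U\le\tfrac{12}5\big(\|G_Hv\|^2+U\big)=\tfrac{12}5\|v\|_{A_{c,H}}^2.$$
The upper bound follows from $(P^Tf,v)=(f,Pv+z)-(f,z)$. ∎

**Theorem 4.3.** Use Hill's rule and any of the relaxation schemes. There are $m_0$ and $K$, depending only on $c_*$, such that the W-cycle has the following bounds for all $m\ge m_0$, all $\ell$ and all fields $0<c\le c_*$.

(i) For periodic conditions, $\|E_\ell\|_*\le K/\sqrt m$.

(ii) For Dirichlet conditions with $c_*=1$ and $\tau=4/5$, $\|E_\ell\|_*\le0.93$.

*Proof.* Apply Lemma 3.4 inductively. In (i), $\alpha=\beta=1$ and $\kappa'=\kappa^2$, so the bound $\kappa=2K\eta$ is reproduced for large $m$. In (ii), $\kappa=0.93$ gives
$$\kappa'=\max\{0.92,\ 1-\tfrac{96}{185}(1-0.93^2)\}<0.9299.\qquad∎$$

### 4.3 V-cycle results

We return to periodic conditions and use Hill's rule. A V-cycle adds up the defects of all levels, so a bound $O(\eta)$ for each level is not enough.

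One relaxation step multiplies the divergence-free part $v$ by $s(a,b)=1-\omega D^{-1}A$. We assume
$$s(0,1)=s(1,0)=0.\tag{10}$$
This holds for Q-BSR with its optimal damping $\omega=3/4$, and for V-BSR with $\omega=1$.

Identify a cell vector $p$ with the piecewise constant function $p/h$. The Euclidean norm becomes the $L^2$ norm, and $P_p$ becomes inclusion. The map $P_p^T$ from level $k+1$ becomes the averaging operator $\mathbb E_k$ onto level $k$. Coefficients are regarded as functions without rescaling, so Hill's rule says $w_k=\mathbb E_kw$ with $w=w_\ell$.

By (3) and duality, for $j\ge k$, any function $\psi$ of level $k$ and any displacement $\xi$ of level $j$,
$$\|B_j^T\psi\|\lesssim2^{-(j-k)/2}\|\psi\|,\qquad\|\mathbb E_kB_j\xi\|\lesssim2^{-(j-k)/2}\|\xi\|.\tag{11}$$
We write $d(y)=Bu$ and $\Psi^\circ=\Psi-(w,\Psi)/(w,1)$.

**Lemma 4.4.** Assume (10). Let $y\in Z$ on level $k$, and put
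$$e=\mathcal S^my,\qquad x=\mathcal P^*e,\qquad\phi=\|f(\mathcal S^{m-1}y)\|+\|f(e)\|,\qquad r=d(x)-\mathbb E_{k-1}d(e).$$
Then, for all $\Psi$ of level $k-1$,
$$\big||e|^2-|x|^2\big|\lesssim\phi\big(\phi+\|B^Td(e)\|\big),\qquad|(r,\Psi)|\lesssim\phi\,\|B^T(w_k\Psi^\circ)\|.$$

*Proof.* Write $\mathbb E=\mathbb E_{k-1}$. Let $(v,F)$ and $(v_H,F_H)$ correspond to $e$ and $x$ as in (7). By (8),
$$v_H=\Pi v+\chi',\qquad F_H=\mathbb EF+B_H\chi+\text{const},$$
where $\chi'$ is the divergence-free part of $\chi$. Lemma 4.1 and (7) give $\|\chi\|+\|Av\|+\|B^TF\|\lesssim\phi$. Thus $A_H\Pi v=P^TAv-A_H\chi$ also has norm $O(\phi)$, and
$$\|v_H\|_{A_H}^2=\|v\|_A^2+O(\phi^2).$$

For every $\psi$ of level $k$ with mean zero, (3) gives
$$|(\psi,F_H-F)|=\big|-(\psi-\mathbb E\psi,F-\mathbb EF)+(P^TB^T\psi,\chi)\big|\lesssim\phi\|B^T\psi\|.\tag{12}$$
Both $F$ and $F_H$ have zero $w$-weighted mean, so $\|F_H-F\|_W\le\|\mathbb EF-F+B_H\chi\|\lesssim\phi$. Finally, Hill's rule gives
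$$\|F_H\|_{W_H}^2-\|F\|_W^2=2(d(e),F_H-F)+\|F_H-F\|_W^2$$
and, since $r$ has mean zero,
$$(r,\Psi)=(r,\Psi^\circ)=(w_k\Psi^\circ,F_H-F).$$
Both claims follow from (12). ∎

We use the dyadic Carleson embedding theorem (see, for example, [16]). It states that if numbers $\gamma_I\ge0$, indexed by dyadic cells, satisfy $\sum_{I\subseteq I_0}\gamma_I\le K|I_0|$ for every cell $I_0$, then
$$\sum_I\gamma_I\,|\langle\psi\rangle_I|^2\le4K\|\psi\|^2,$$
where $\langle\psi\rangle_I$ is the mean of $\psi$ over $I$.

**Lemma 4.5.** Let $\xi_k$ be displacements of level $k$ with $\sum_{k=1}^\ell\|\xi_k\|^2\le1$, and let $\Psi_j=\sum_{1\le k\le j}B_k\xi_k$. Then
$$\|\Psi_j\|\lesssim1,\qquad\sum_{j=1}^\ell\|B_j^T(w_j\Psi_{j-1}^\circ)\|^2\lesssim1.$$

*Proof.* By (11), $|(B_k\xi_k,B_j\xi_j)|\lesssim2^{-|j-k|/2}\|\xi_k\|\|\xi_j\|$. This proves the first bound. Its dual form is
$$\sum_j\|B_j^T\mathbb E_j\psi\|^2\lesssim\|\psi\|^2.\tag{13}$$
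For a cell $I$ of level $j\ge1$, let $\gamma_I=|I|\sum_{I'}|\langle w\rangle_I-\langle w\rangle_{I'}|^2$, where $I'$ runs over the four neighbors of $I$. Apply (13) to $w$, and to its restriction to the union of a cell $I_0$ and its neighbors. Since $0<w<1$, we get
$$\sum_I\gamma_I\lesssim\|w\|^2,\qquad\sum_{I\subseteq I_0}\gamma_I\lesssim|I_0|.$$
The product rule for differences gives
$$\|B_j^T(w_j\Psi_{j-1}^\circ)\|^2\lesssim\|B_j^T\Psi_{j-1}\|^2+\sum_{I\text{ of level }j}\gamma_I\,|\langle\Psi_{j-1}^\circ\rangle_I|^2.$$
The first terms have bounded sum, by (11) and Young's convolution inequality. In the second terms, split
$$\Psi_{j-1}^\circ=\mathbb E_j\Psi_\ell-\sum_{i\ge j}\mathbb E_jB_i\xi_i-\frac{(w,\Psi_{j-1})}{(w,1)}.$$
The first part contributes $O(1)$ by Carleson's theorem. The second contributes $O(1)$ by $\gamma_I\lesssim|I|$, (11) and Young's inequality. The third is a constant of size $O(\|w\|/(w,1))$, and contributes $O(\|w\|^4/(w,1)^2)$. This is also $O(1)$, however small $w$ is, because $\|w\|^2\le(w,1)$. ∎

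**Theorem 4.4.** Consider the periodic problem with Hill's rule. Use Q-BSR with $\omega=3/4$, or V-BSR with $\omega=1$. There are $m_0$ and $K$, depending only on $c_*$, such that the V-cycle satisfies
$$\|E_\ell\|_X\le K\,\frac{\log m}{\sqrt m}$$
for all $m\ge m_0$, all $\ell$ and all fields $0<c\le c_*$.

*Proof.* *Step 1: errors in $Z$.* Let $y=y_\ell\in Z$. For $k=\ell,\dots,1$, define
$$e_k=\mathcal S^my_k,\qquad y_{k-1}=\mathcal P^*e_k,\qquad\mathcal D_k=|y_k|^2-|e_k|^2,\qquad\Delta_k=|e_k|^2-|y_{k-1}|^2.$$
All these vectors satisfy $g=0$. The recursion for $E_k$ and telescoping give
$$\mathcal L(E_\ell y,y)=\sum\Delta_k,\qquad\sum\mathcal D_k+\sum\Delta_k\le|y|^2.\tag{14}$$
Put $Y=\|y\|_X^2+\sum\mathcal D_k$, and let $\phi_k,r_k$ be as in Lemma 4.4. By Lemma 3.2,
$$\phi_k\lesssim4^{-m}\|f(y_k)\|+\eta\sqrt{\mathcal D_k}.$$
Moreover, $\|f(y_k)\|\le2\phi_{k+1}$ for $k<\ell$, and $\|f(y_\ell)\|\lesssim\|y\|_X$. So, for large $m$,
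$$\sum\phi_k^2\lesssim\eta^2Y.\tag{15}$$

*Step 2: oscillation of the divergence.* Let $d_k=d(e_k)$ and $\sigma_k=d(e_k)-d(y_k)$. Since $d_k=\sigma_k+r_{k+1}+\mathbb E_kd_{k+1}$ for $k<\ell$,
$$d_k=\mathbb E_k\Big(d(y)+\sum_{j\ge k}\sigma_j+\sum_{j>k}r_j\Big).$$
Testing with $\xi_k$ as in Lemma 4.5 gives
$$\sum_k(B_k^Td_k,\xi_k)=(d(y),\Psi_\ell)+\sum_k\sum_{j\ge k}(\mathbb E_k\sigma_j,B_k\xi_k)+\sum_j(r_j,\Psi_{j-1}).$$
The first term is $O(|y|)$. The last is $O(\eta\sqrt Y)$, by Lemmas 4.4 and 4.5 and (15). For the middle term, Lemma 3.2 and (11) give
$$\|\mathbb E_k\sigma_j\|\lesssim\min\{1,\sqrt m\,2^{-(j-k)/2}\}\sqrt{\mathcal D_j}.$$
The minimum has sum $O(\log m)$ over $j-k\ge0$. By Young's inequality, the middle term is $O(\sqrt Y\log m)$. Therefore
$$\sum\|B_k^Td_k\|^2\lesssim Y\log^2m.\tag{16}$$

*Step 3: summing the defects.* Lemma 4.4, (15) and (16) give $\sum|\Delta_k|\lesssim Y\eta\log m$. By (14), $Y\le2\|y\|_X^2+\sum|\Delta_k|$. Hence $Y\lesssim\|y\|_X^2$ for large $m$. By (14) and polarization, on every level,
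$$|\mathcal L(E_kz,z')|\lesssim\eta\log m\,\|z\|_X\|z'\|_X\qquad(z,z'\in Z).\tag{17}$$

*Step 4: general errors.* Let $\|y\|_X=\|y'\|_X=1$ on level $k$. Put $e=\mathcal S^my$ and $x=\mathcal P^*e$, and define $e',x'$ likewise. Then
$$\mathcal L(E_ky,y')=\big[\mathcal L(e,e')-\mathcal L_H(x,x')\big]+\mathcal L_H(E_{k-1}x,x').$$
The bracket is the two-grid form, which is $O(\eta)$ by Lemmas 3.4 and 4.2. Write
$$x=\mathcal L_H^{-1}(P^Tf(e),0)+\mathcal L_H^{-1}(0,P_p^Tg(e)).$$
The second term has $X$-norm $O(4^{-m})$. The first lies in $Z$ and has $X$-norm $O(1)$. The same holds for $x'$. Lemma 3.1(i) and (17) now give
$$\|E_k\|_X\le K\eta\log m+K4^{-m}\|E_{k-1}\|_X.$$
Since $E_0=0$, the theorem follows once $K4^{-m}\le\frac12$. ∎

## 5 Conclusions

For constant shear modulus and sufficiently many exact smoothing steps, the robustness of Braess-Sarazin multigrid extends from a constant $\lambda$ to fields of arbitrary geometry and contrast. On periodic grids, averaging $1/(\lambda+2\epsilon)$ is the only cellwise rule for which more smoothing drives the worst two-grid factor to zero. With this rule, the mass-based V-cycle converges uniformly without any change to its damping or transfers.

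Several questions remain. Our thresholds $m_0$ are not explicit, and we have not proved convergence with one smoothing step. The inexact Schur complement solves used in the experiments of [1] are not covered. For Dirichlet conditions we have treated only the weighted W-cycle, and we do not know whether the weight $4/5$ is needed.
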